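\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\veps}{\bm{\varepsilon}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rmin}{\rho_{\min}^{2}}

\title{A Short Proof of the Sample Size Bound for Graphical Model Selection from Non-Stationary Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

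\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Tran, Abramenko and Jung on the number of samples that suffice for learning a graphical model from non-stationary data. The samples are independent Gaussian vectors whose covariance matrix changes from block to block, and the graph is estimated by sparse neighborhood regression. In a suitable orthonormal basis, the advantage of a wrong neighborhood over the true one is bounded by a sum of independent scalar terms. One application of Markov's inequality and the binomial theorem then finish the proof. With the same assumptions and the same estimator, the argument also lowers the factor $864\log(6ps^{2}/\eta)$ in the sample size bound to $40\log(2p/\eta)$, where $p$ is the dimension, $s$ the sparsity level and $\eta$ the tolerated error probability.
\end{abstract}

\section{Introduction}
\label{sec_intro}

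Large collections of measurements become easier to interpret and to process once they are arranged on a network. When the measured quantities are random, a natural network links two of them if they remain dependent after conditioning on all the others \cite{Koller,Lauritzen}. Inferring this network from data is the task of graphical model selection (GMS).

A basic question is how much data GMS needs. For i.i.d.\ Gaussian samples, sufficient conditions are given in \cite{MB,RWRY} and necessary conditions in \cite{WWR}. For stationary time series, a selection method is developed in \cite{BachJordan} and a lower bound on the sample size in \cite{Hannak}. Independent samples with a slowly varying covariance matrix are treated in \cite{TranJung}.

Tran, Abramenko and Jung \cite{TAJ} study $p$-dimensional Gaussian samples that are i.i.d.\ only within blocks of length $L$. Their main result \cite[Theorem 1]{TAJ} states that a penalized least squares search finds the neighborhood of a given node, with probability at least $1-\eta$, from
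\begin{equation}
\label{eq_old}
N \geq 864\,(\beta/\rmin)\log(6ps^{2}/\eta)
\end{equation}
samples, provided that $\rmin\geq 24\beta/L$. Here $s$ bounds the node degrees, $\beta$ bounds the covariance eigenvalues and $\rmin$ is a lower bound on the strength of an edge.

The proof in \cite{TAJ} builds on Wainwright's analysis of subset selection \cite{Wainwright}. For each wrong candidate set, it splits the error event in two at an auxiliary threshold. It rewrites one part by a singular value decomposition and conditions on a third event to control a product of signal and noise. Each of the three events is then bounded by a Bernstein-type inequality for Gaussian quadratic forms, which is proved separately. Finally, the candidates are counted by size and overlap.

We know of no other proof of this theorem, but there are related results for sparse linear regression. The closest in method is due to Rahnama Rad \cite[Lemmas 5 and 6]{Rad}, who assumes i.i.d.\ samples, white Gaussian regressors and a known support size. He applies a Chernoff bound to the whole difference of two residuals, and evaluates it through the spectrum of a difference of projection matrices. Chaabouni and Gamarnik \cite{CG} use a Chernoff bound with unequal noise variances for binary signals, where no projections arise. Gao and Aragam \cite[Theorem 4.1]{GA} allow correlated regressors and an unknown support size, for i.i.d.\ samples and up to unspecified constants. Zhang, Liu and Yang \cite{ZLY} prove asymptotic consistency of penalized subset and group selection for fixed regressors.

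{\bf Contribution.} We prove \cite[Theorem 1]{TAJ} without splitting the error event, without an auxiliary event, and without a spectral decomposition or a tail inequality for quadratic forms. A wrong candidate gains by fitting noise with its false neighbors, and it loses by omitting true neighbors. The proof rests on the observation that the gain and the loss can be assigned to \emph{different coordinates of one orthonormal basis}, which depends only on the candidate's own regressors (see \eqref{eq_key}). The coordinates are independent, so one exponential moment handles both effects and factors into scalar Gaussian integrals. The resulting bound has one common factor for each misclassified node, which makes counting the candidates unnecessary. It also improves on \eqref{eq_old}.

The individual tools are known. The model, the estimator and the regression decomposition in Section \ref{sec_regr} are from \cite{TAJ}; we rederive what we need. The intersection of the true and the candidate set is used in \cite{Wainwright,TAJ}, where it serves to bound one part of the split error event. Integrating an exponential moment first over the noise and then over the omitted signal follows \cite{Rad}. A basis adapted to nested subspaces is the classical canonical form of a linear model \cite[Sec.\ 7.1]{LR}. Summing over subsets by expanding a product is also standard (see \cite[Appx.\ C.1]{LXC} for a recent use).

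{\bf Outline.} Section \ref{sec_problem} specifies the model and the assumptions. Section \ref{sec_regr} derives the regression decomposition and states the theorem. The proof is completed in Section \ref{sec_proof}, using two scalar expectations that are bounded in the Appendix.

\paragraph*{Notation}
We write $\|\cdot\|_{2}$ for the Euclidean norm, $\mI_{d}$ for the $d\times d$ identity matrix, $\cS\triangle\cT$ for the symmetric difference of two sets, and $\Prob\{\cdot\}$ and $\E\{\cdot\}$ for probability and expectation. Logarithms are natural. Empty sums are zero, and a Gaussian variable may have variance zero.

\section{Problem Formulation}
\label{sec_problem}

We adopt the setting of \cite{TAJ}. The data are $N=BL$ independent random vectors $\vx[n]=(x_{1}[n],\ldots,x_{p}[n])^{T}$, grouped into $B$ blocks of length $L$. For $b=1,\ldots,B$,
\begin{equation}
\label{eq_model}
\vx[n]\sim\cN(\mathbf{0},\mC^{(b)}) \quad\text{for } (b-1)L<n\leq bL .
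\end{equation}
Each covariance matrix $\mC^{(b)}$ is invertible, with inverse $\mK^{(b)}$. The values of component $j$ within block $b$ form the vector
\begin{equation*}
\vx_{j}^{(b)}:=\big(x_{j}[(b-1)L+1],\ldots,x_{j}[bL]\big)^{T}\in\mathbb{R}^{L}.
\end{equation*}

{\bf Conditional Independence Graph.} The conditional independence graph $\cG=(\cV,\cE)$ of the process has the nodes $\cV=\{1,\ldots,p\}$. Distinct nodes $i,j$ are adjacent exactly when $K^{(b)}_{i,j}\neq 0$ for at least one block $b$. The neighbors of node $i$ form the set $\cN(i)$. The \emph{average connection strength} is
\begin{equation}
\label{eq_rho}
\rho^{2}_{i,j}:=\frac{1}{B}\sum_{b=1}^{B}\big(K^{(b)}_{i,j}/K^{(b)}_{i,i}\big)^{2}.
\end{equation}
The three assumptions of \cite{TAJ} ask for strong edges, a sparse graph and well-conditioned covariance matrices.

\begin{assumption}
\label{as_rho}
There is a known $\rmin>0$ such that $\rho^{2}_{i,j}\geq\rmin$ for all $i\in\cV$ and $j\in\cN(i)$.
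\end{assumption}

\begin{assumption}
\label{as_sparse}
There is a known positive integer $s<\min\{p/3,L/3\}$ such that $|\cN(i)|\leq s$ for all $i\in\cV$.
\end{assumption}

\begin{assumption}
\label{as_eig}
There is a known $\beta\geq 1$ such that the eigenvalues of every $\mC^{(b)}$ lie in $[1,\beta]$.
\end{assumption}

\section{Sparse Neighborhood Regression}
\label{sec_regr}

Fix a node $i$ and write $\cS:=\cN(i)$. A \emph{candidate} is a set $\cT\subseteq\cV\setminus\{i\}$ with $|\cT|\leq s$. By Assumption \ref{as_sparse}, $\cS$ is a candidate. We first describe the part of component $i$ that a candidate $\cT$ leaves unexplained.

Let $\vx=(x_{1},\ldots,x_{p})^{T}$ be a single sample from block $b$. Put $a_{j}:=-K^{(b)}_{i,j}/K^{(b)}_{i,i}$ and
\begin{equation*}
\varepsilon:=x_{i}-\sum_{j\in\cS}a_{j}x_{j}=(\mK^{(b)}\vx)_{i}/K^{(b)}_{i,i}.
\end{equation*}
For every $j\neq i$ we have $\E\{\varepsilon x_{j}\}=(\mK^{(b)}\mC^{(b)})_{i,j}/K^{(b)}_{i,i}=0$. Let $\sum_{j\in\cT}c_{j}x_{j}$ be the best linear predictor, in mean square, of $\sum_{j\in\cS}a_{j}x_{j}$ from $(x_{j})_{j\in\cT}$, and let $\tilde{x}$ be the prediction error. Then $(x_{j})_{j\in\cT}$, $\tilde{x}$ and $\varepsilon$ are jointly Gaussian and uncorrelated with one another, hence independent. Stacking the $L$ samples of the block gives
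\begin{equation}
\label{eq_decomp}
\vx_{i}^{(b)}=\sum_{j\in\cS}a_{j}\vx_{j}^{(b)}+\veps^{(b)}
=\sum_{j\in\cT}c_{j}\vx_{j}^{(b)}+\tilde{\vx}^{(b)}+\veps^{(b)},
\end{equation}
where $\veps^{(b)}\sim\cN(\mathbf{0},\sigma_{b}^{2}\mI_{L})$, $\tilde{\vx}^{(b)}\sim\cN(\mathbf{0},\tilde{\sigma}_{b}^{2}\mI_{L})$ and the family $(\vx_{j}^{(b)})_{j\in\cT}$ are independent.

By this independence and Assumption \ref{as_eig},
\begin{equation}
\label{eq_upper}
\sigma_{b}^{2}+\tilde{\sigma}_{b}^{2}\leq C^{(b)}_{i,i}\leq\beta .
\end{equation}
Moreover, $\tilde{x}=\vw^{T}\vx$ for a vector $\vw$ with $w_{j}=a_{j}$ for $j\in\cS\setminus\cT$. Assumption \ref{as_eig} thus gives $\tilde{\sigma}_{b}^{2}=\vw^{T}\mC^{(b)}\vw\geq\|\vw\|_{2}^{2}\geq\sum_{j\in\cS\setminus\cT}a_{j}^{2}$. Summing over the blocks and using \eqref{eq_rho} and Assumption \ref{as_rho}, we obtain
\begin{equation}
\label{eq_lower}
L\sum_{b=1}^{B}\tilde{\sigma}_{b}^{2}\geq N\rmin\,|\cS\setminus\cT| .
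\end{equation}

Let $\mP^{(b)}_{\cT^{\perp}}$ be the orthogonal projection of $\mathbb{R}^{L}$ onto the orthogonal complement of $\mathrm{span}\{\vx^{(b)}_{j}\}_{j\in\cT}$. The estimator of \cite{TAJ} is
\begin{equation}
\label{eq_est}
\widehat{\cN}(i):=\operatorname*{arg\,min}_{\text{candidates }\cT}\ \Big\{\frac{1}{N}\sum_{b=1}^{B}R_{b}(\cT)+\lambda|\cT|\Big\},
\qquad R_{b}(\cT):=\big\|\mP^{(b)}_{\cT^{\perp}}\vx_{i}^{(b)}\big\|_{2}^{2},
\end{equation}
with ties broken in any way.

\begin{theorem}
\label{thm_main}
Let the samples follow the model \eqref{eq_model} and satisfy Assumptions \ref{as_rho}, \ref{as_sparse} and \ref{as_eig}. Suppose that
\begin{equation}
\label{eq_cond}
\rmin\geq 24\beta/L .
\end{equation}
Then, for every node $i$, the estimator \eqref{eq_est} with $\lambda=\rmin/6$ satisfies
\begin{equation}
\label{eq_main}
\Prob\{\widehat{\cN}(i)\neq\cN(i)\}\leq 2p\exp\Big(-\frac{N\rmin}{40\beta}\Big).
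\end{equation}
In particular, the error probability is at most $\eta\in(0,1)$ whenever
\begin{equation}
\label{eq_new}
N\geq 40\,(\beta/\rmin)\log(2p/\eta).
\end{equation}
\end{theorem}

Since $s\geq1$, condition \eqref{eq_old} implies \eqref{eq_new}, so Theorem \ref{thm_main} contains \cite[Theorem 1]{TAJ}. As in \cite{TAJ}, a guarantee for the whole graph follows.

\begin{corollary}
\label{cor_graph}
Under the hypotheses of Theorem \ref{thm_main}, let $\widehat{\cG}$ join $i$ and $j$ when $j\in\widehat{\cN}(i)$ and $i\in\widehat{\cN}(j)$. If $N\geq 40(\beta/\rmin)\log(2p^{2}/\eta)$, then $\Prob\{\widehat{\cG}\neq\cG\}\leq\eta$.
\end{corollary}
\begin{proof}
By \eqref{eq_main}, each of the $p$ neighborhood estimates is wrong with probability at most $\eta/p$. If none is wrong, then $\widehat{\cG}=\cG$.
\end{proof}

The bounds \eqref{eq_old} and \eqref{eq_new} have the same order of growth, but their values differ considerably. For $p=512$ and $s=2$, as in the largest chain graph simulated in \cite{TAJ}, and for $\eta=0.05$, the factor in front of $\beta/\rmin$ drops from about $10724$ to about $397$.

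The proof does not use the restriction $s<p/3$. It uses the upper eigenvalue bound in Assumption \ref{as_eig} only through the variance bound $C^{(b)}_{i,i}\leq\beta$ in \eqref{eq_upper}.

\section{Proof of the Main Result}
\label{sec_proof}

Fix a candidate $\cT\neq\cS$ of size $t$. It omits $\ell_{1}:=|\cS\setminus\cT|$ true neighbors and contains $\ell_{2}:=|\cT\setminus\cS|$ false ones. Put
\begin{equation*}
\kappa:=N\rmin/\beta \qquad\text{and}\qquad D_{b}:=\big(R_{b}(\cS)-R_{b}(\cT)\big)/(4\beta).
\end{equation*}
We have $|\cT|-|\cS|=\ell_{2}-\ell_{1}$ and $N\lambda/(4\beta)=\kappa/24$. Comparing the objective in \eqref{eq_est} at $\cT$ and at $\cS$ shows that $\widehat{\cN}(i)=\cT$ requires
\begin{equation}
\label{eq_event}
\sum_{b=1}^{B}D_{b}\geq\frac{\kappa}{24}(\ell_{2}-\ell_{1}).
\end{equation}

{\bf Reduction to scalars.} Fix a block $b$. The $t<L$ vectors $\vx_{j}^{(b)}$, $j\in\cT$, have a joint density, so they are almost surely linearly independent. Apply the Gram--Schmidt procedure first to those with $j\in\cS\cap\cT$, then to those with $j\in\cT\setminus\cS$, and then to the standard basis vectors, skipping dependent ones. This yields an orthonormal basis $\vu_{1},\ldots,\vu_{L}$ of $\mathbb{R}^{L}$.

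The basis is a function of $(\vx_{j}^{(b)})_{j\in\cT}$, so it is independent of the pair $(\veps^{(b)},\tilde{\vx}^{(b)})$. By rotation invariance, conditionally on the basis and hence also unconditionally, the $2L$ coordinates
\begin{equation*}
y_{n}:=\vu_{n}^{T}\veps^{(b)}\sim\cN(0,\sigma_{b}^{2}),\qquad
z_{n}:=\vu_{n}^{T}\tilde{\vx}^{(b)}\sim\cN(0,\tilde{\sigma}_{b}^{2})
\end{equation*}
are independent. By \eqref{eq_decomp}, and since projecting out fewer vectors leaves a larger residual,
\begin{align*}
R_{b}(\cS)&=\big\|\mP^{(b)}_{\cS^{\perp}}\veps^{(b)}\big\|_{2}^{2}
\leq\big\|\mP^{(b)}_{(\cS\cap\cT)^{\perp}}\veps^{(b)}\big\|_{2}^{2}
=\sum_{n=t-\ell_{2}+1}^{L}y_{n}^{2},\\
R_{b}(\cT)&=\big\|\mP^{(b)}_{\cT^{\perp}}(\veps^{(b)}+\tilde{\vx}^{(b)})\big\|_{2}^{2}
=\sum_{n=t+1}^{L}(y_{n}+z_{n})^{2}.
\end{align*}
Subtracting, we bound $D_{b}$ by a sum of independent terms:
\begin{equation}
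\label{eq_key}
D_{b}\leq\sum_{n=t-\ell_{2}+1}^{t}\frac{y_{n}^{2}}{4\beta}
+\sum_{n=t+1}^{L}\frac{y_{n}^{2}-(y_{n}+z_{n})^{2}}{4\beta}.
\end{equation}

{\bf Markov's inequality.} The first sum in \eqref{eq_key} has $\ell_{2}$ terms. The second has $L-t\geq 2L/3$ terms, by Assumption \ref{as_sparse}. In view of \eqref{eq_upper}, Lemma \ref{lem_scalar} in the Appendix applies to each term and gives
\begin{equation*}
\E\{e^{D_{b}}\}\leq\exp\Big(\frac{2\ell_{2}}{5}-\frac{(L-t)\tilde{\sigma}_{b}^{2}}{10\beta}\Big)
\leq\exp\Big(\frac{2\ell_{2}}{5}-\frac{L\tilde{\sigma}_{b}^{2}}{15\beta}\Big).
\end{equation*}
The blocks are independent, and \eqref{eq_cond} says that $B\leq\kappa/24$. Applying Markov's inequality to the exponential of \eqref{eq_event} and using \eqref{eq_lower}, we obtain
\begin{align}
\Prob\{\widehat{\cN}(i)=\cT\}
&\leq e^{\kappa(\ell_{1}-\ell_{2})/24}\prod_{b=1}^{B}\E\{e^{D_{b}}\}\nonumber\\
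&\leq\exp\Big(\frac{\kappa(\ell_{1}-\ell_{2})}{24}+\frac{\kappa\ell_{2}}{60}-\frac{\kappa\ell_{1}}{15}\Big)
=e^{-\kappa(\ell_{1}+\ell_{2})/40}.
\label{eq_single}
\end{align}

{\bf Sum over the candidates.} With $q:=e^{-\kappa/40}$, the bound \eqref{eq_single} equals $q^{|\cS\triangle\cT|}$. Distinct candidates $\cT\neq\cS$ give distinct non-empty sets $\cS\triangle\cT\subseteq\cV$. By the binomial theorem,
\begin{equation*}
\Prob\{\widehat{\cN}(i)\neq\cS\}\leq\sum_{\emptyset\neq\mathcal{A}\subseteq\cV}q^{|\mathcal{A}|}=(1+q)^{p}-1\leq e^{pq}-1 .
\end{equation*}
If $pq\leq1$, the right-hand side is at most $2pq$, which is \eqref{eq_main}. If $pq>1$, then \eqref{eq_main} holds trivially. \hfill$\square$

\section*{Appendix}

It remains to bound the exponential moments of the two kinds of terms in \eqref{eq_key}.

\begin{lemma}
\label{lem_scalar}
Let $y\sim\cN(0,\sigma^{2})$ and $z\sim\cN(0,\tilde{\sigma}^{2})$ be independent, with $\sigma^{2},\tilde{\sigma}^{2}\leq\beta$. Then
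\begin{equation*}
\E\Big\{\exp\Big(\frac{y^{2}}{4\beta}\Big)\Big\}\leq e^{2/5}
\qquad\text{and}\qquad
\E\Big\{\exp\Big(\frac{y^{2}-(y+z)^{2}}{4\beta}\Big)\Big\}\leq\exp\Big(-\frac{\tilde{\sigma}^{2}}{10\beta}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
A variable $g\sim\cN(0,v)$ satisfies $\E\{e^{cg}\}=e^{c^{2}v/2}$ for all real $c$, and $\E\{e^{cg^{2}}\}=(1-2cv)^{-1/2}$ for $2cv<1$. The first expectation is therefore $(1-\sigma^{2}/(2\beta))^{-1/2}\leq\sqrt{2}<e^{2/5}$. In the second, $y^{2}-(y+z)^{2}=-2yz-z^{2}$ is linear in $y$. Integrating over $y$ and then over $z$ gives
\begin{equation*}
\E\Big\{\exp\Big(\frac{\sigma^{2}z^{2}}{8\beta^{2}}-\frac{z^{2}}{4\beta}\Big)\Big\}
\leq\E\Big\{\exp\Big(-\frac{z^{2}}{8\beta}\Big)\Big\}
=\Big(1-\frac{\tilde{\sigma}^{2}}{4\beta+\tilde{\sigma}^{2}}\Big)^{1/2}
\leq\exp\Big(-\frac{\tilde{\sigma}^{2}}{10\beta}\Big),
\end{equation*}
where the last step uses $4\beta+\tilde{\sigma}^{2}\leq5\beta$ and $1-u\leq e^{-u}$.
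\end{proof}

\begin{thebibliography}{16}

\bibitem{Koller}
D.~Koller and N.~Friedman, \emph{Probabilistic Graphical Models: Principles and Techniques}. MIT Press, 2009.

\bibitem{Lauritzen}
S.~L. Lauritzen, \emph{Graphical Models}. Oxford, UK: Clarendon Press, 1996.

\bibitem{MB}
N.~Meinshausen and P.~B\"uhlmann, ``High-dimensional graphs and variable selection with the Lasso,'' \emph{Ann. Statist.}, vol.~34, no.~3, pp. 1436--1462, 2006.

\bibitem{RWRY}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu, ``High-dimensional covariance estimation by minimizing $\ell_{1}$-penalized log-determinant divergence,'' \emph{Electron. J. Statist.}, vol.~5, pp. 935--980, 2011.

\bibitem{WWR}
W.~Wang, M.~J. Wainwright, and K.~Ramchandran, ``Information-theoretic bounds on model selection for Gaussian Markov random fields,'' in \emph{Proc. IEEE ISIT}, 2010, pp. 1373--1377.

\bibitem{BachJordan}
F.~R. Bach and M.~I. Jordan, ``Learning graphical models for stationary time series,'' \emph{IEEE Trans. Signal Process.}, vol.~52, no.~8, pp. 2189--2199, 2004.

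\bibitem{Hannak}
G.~Hannak, A.~Jung, and N.~G\"ortz, ``On the information-theoretic limits of graphical model selection for Gaussian time series,'' in \emph{Proc. EUSIPCO}, 2014.

\bibitem{TranJung}
N.~Tran Quang and A.~Jung, ``Learning conditional independence structure for high-dimensional uncorrelated vector processes,'' arXiv:1609.03772, 2016.

\bibitem{TAJ}
N.~Tran, O.~Abramenko, and A.~Jung, ``On the sample complexity of graphical model selection from non-stationary samples,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020; arXiv:1701.04724.

\bibitem{Wainwright}
M.~J. Wainwright, ``Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, pp. 5728--5741, 2009.

\bibitem{Rad}
K.~Rahnama Rad, ``Sharp sufficient conditions on exact sparsity pattern recovery,'' arXiv:0910.0456, 2009.

\bibitem{CG}
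Y.~Chaabouni and D.~Gamarnik, ``Price of quality: Sufficient conditions for sparse recovery using mixed-quality data,'' arXiv:2605.10713, 2026.

\bibitem{GA}
M.~Gao and B.~Aragam, ``Optimality and computational barriers in variable selection under dependence,'' arXiv:2510.03990, 2025.

\bibitem{ZLY}
Y.~Zhang, W.~Liu, and Y.~Yang, ``A unified descriptive-complexity framework for model selection under correlated designs,'' arXiv:2608.26618, 2026.

\bibitem{LR}
E.~L. Lehmann and J.~P. Romano, \emph{Testing Statistical Hypotheses}, 3rd~ed. New York: Springer, 2005.

\bibitem{LXC}
I.~Lee, X.~Xu, and Y.~Chi, ``Diffusion models are provably efficient priors for sparse recovery,'' arXiv:2611.24602, 2026.

\end{thebibliography}

\end{document}
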